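# A Short Convergence Proof for a Three-Operator Splitting Scheme Derived from Three-Block ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anshika, Li, Ghosh and Zhang proposed a splitting scheme for minimizing a sum of three convex functions. Their main theorem states that if two of the functions act on orthogonal subspaces, then the splitting operator is $1/2$-averaged and the scheme converges for every positive step size. We give a short proof in an arbitrary real Hilbert space, with no smoothness assumption. Averagedness comes from adding two optimality conditions. Convergence of the iterates to a fixed point and of their proximal points to a minimizer then comes from a single elementary argument.

**Keywords.** Three-operator splitting · Douglas–Rachford splitting · Averaged operator · Weak convergence

## 1 Introduction

A splitting method minimizes a sum of functions by treating one summand at a time. The Douglas–Rachford splitting (DRS), in the form given by Lions and Mercier [10], treats two summands with any step size. The Davis–Yin splitting [9] admits a third summand with an $L$-Lipschitz gradient, for step sizes below $2/L$.

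Consider the problem
$$\min_w\ d_1(w)+d_2(w)+d_3(w),$$
where each $d_i$ is proper, closed and convex. By modifying the dual form of three-block ADMM, Anshika, Li, Ghosh and Zhang [1] obtained the scheme
$$
\begin{aligned}
w^{k+1}&=\operatorname{prox}_{\gamma d_3}(z^k),\\
p^{k+1}&=\operatorname{prox}_{\gamma d_1}(2w^{k+1}-z^k-\gamma g^k),\\
v^{k+1}&=\operatorname{prox}_{\gamma d_2}(p^{k+1}+\gamma g^k),\\
z^{k+1}&=z^k+v^{k+1}-w^{k+1},
\end{aligned}\tag{1}
$$
with $g^k\in\partial d_2(w^{k+1})$. Their main result [1, Theorem 5.8] concerns the case in which $d_1$ and $d_2$ act on orthogonal subspaces. It says that the map $z^k\mapsto z^{k+1}$ is then $1/2$-averaged, and that (1) converges to a minimizer for every $\gamma>0$. The hypothesis parallels that of Chen, He, Ye and Yuan [7], under which two blocks of ADMM merge into one.

The only proof we know is the one in [1]. A first computation with minimizers in coordinates cancels $g^k$, a second identifies a composition of proximal maps, and an inequality from [9] gives averagedness [1, Lemmas 5.5–5.7]. Convergence is referred to [1, Section 4]. That section uses the Krasnosel'skiĭ–Mann theorem, a cocoercivity estimate from [9], and a weak limit theorem for maximal monotone operators. Its statements assume cocoercivity and restrict the step size.

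One could shorten this route by noting that [1, Lemmas 5.5 and 5.6] turn (1) into DRS. This leaves a real difficulty. Proximal maps need not be weakly continuous, so weak convergence of $z^k$ does not by itself give weak convergence of $w^k$. For DRS this was settled by Svaiter [12], some thirty years after [10]. Simpler proofs were given by Bauschke [2], Bauschke and Moursi [5], and Svaiter [13]. Each of them passes through a closedness result for graphs of maximal monotone operators.

The proof given here makes two simplifications.

- The three lemmas on averagedness are replaced by one inclusion, obtained by adding the optimality conditions of the two middle lines of (1). This adapts Yu's argument for decomposing a proximal map [14].
- No separate convergence argument is needed for $w^k$. We write the splitting operator as $\frac12(I+QR)$ with $Q,R$ nonexpansive, and apply the classical argument of Browder [6] and Opial [11] to the pairs $(z^k,Rz^k)$ and the map $(z,r)\mapsto(Qr,Rz)$.

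The closest precedent for the second point is [2], which considers the same pairs and develops a new demiclosedness principle for them. Exchanging the two coordinates makes the classical principle sufficient. The exchange is the cyclic shift familiar from the study of compositions, see [4], but we have not seen it used for this purpose. We write the classical argument out in full, so the proof quotes no convergence theorem and no result of [1].

Section 2 fixes notation, and Section 3 proves the convergence lemma. Section 4 proves the theorem. Section 5 gives an example on the meaning of the hypothesis, and Section 6 concludes.

## 2 Basic Notation and Elementary Facts

Throughout, $\mathcal X$ is a real Hilbert space, $I$ is the identity, and $\rightharpoonup$ denotes weak convergence. A map is *nonexpansive* if it is $1$-Lipschitz. A map $T$ is *$1/2$-averaged* if $2T-I$ is nonexpansive. A set-valued operator $\mathbb M$ is *monotone* if $\langle v-v',s-s'\rangle\ge0$ whenever $s\in\mathbb Mv$ and $s'\in\mathbb Mv'$. Subdifferentials are monotone, and so are sums and positive multiples of monotone operators.

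Let $f$ be proper, closed and convex, and let $\gamma>0$. For each $r\in\mathcal X$, the function $f+\frac1{2\gamma}\|\cdot-r\|^2$ has a unique minimizer $\operatorname{prox}_{\gamma f}(r)$, characterized by the optimality condition [3, Chapters 12 and 16]
$$v=\operatorname{prox}_{\gamma f}(r)\iff r-v\in\gamma\,\partial f(v).\tag{2}$$

If $\mathbb M$ is monotone, $r-v\in\mathbb Mv$ and $r'-v'\in\mathbb Mv'$, then expanding the square gives
$$\|(2v-r)-(2v'-r')\|^2=\|r-r'\|^2-4\langle v-v',(r-v)-(r'-v')\rangle\le\|r-r'\|^2.\tag{3}$$
In particular, $r=r'$ forces $v=v'$.

## 3 Weak Convergence of an Averaged Composition

The following lemma is the Lions–Mercier–Svaiter theorem [10, 12], expressed through nonexpansive maps.

**Lemma 3.1.** *Let $Q,R:\mathcal X\to\mathcal X$ be nonexpansive, and suppose that $QR$ has a fixed point. Let $z^0\in\mathcal X$ and $z^{k+1}=\frac12(z^k+QRz^k)$. Then $z^{k+1}-z^k\to0$, and*
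$$(z^k,Rz^k)\rightharpoonup(z^*,Rz^*)$$
*for some fixed point $z^*$ of $QR$.*

*Proof.* For every fixed point $z$ of $QR$, the parallelogram law gives
$$\|z^{k+1}-z\|^2+\|z^{k+1}-z^k\|^2=\tfrac12\|z^k-z\|^2+\tfrac12\|QRz^k-z\|^2\le\|z^k-z\|^2.\tag{4}$$
Hence $\|z^k-z\|$ converges, $z^{k+1}-z^k\to0$, and the sequence $u^k=(z^k,Rz^k)$ is bounded in the Hilbert space $\mathcal X\times\mathcal X$.

The map $N(z,r)=(Qr,Rz)$ is nonexpansive on $\mathcal X\times\mathcal X$, and
$$Nu^k-u^k=\big(2(z^{k+1}-z^k),\,0\big)\to0.$$
Let $u$ be the weak limit of a subsequence of $(u^k)$. Then $\|u^k-Nu\|\le\|u^k-Nu^k\|+\|u^k-u\|$, so along that subsequence
$$\|u-Nu\|^2=\|u^k-Nu\|^2-\|u^k-u\|^2-2\langle u^k-u,\,u-Nu\rangle\le o(1).$$
Thus $u=Nu$. This means that $u=(z,Rz)$ with $z=QRz$.

If $(z,Rz)$ and $(z',Rz')$ are two such limits, then $\|z^k-z\|^2-\|z^k-z'\|^2$ converges, and hence so does $\langle z^k,z-z'\rangle$. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. The bounded sequence $(u^k)$ therefore has exactly one weak sequential cluster point, and it converges weakly to that point. ∎

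## 4 Application to Composite Convex Minimization

### 4.1 The orthogonality assumption

Let $d_1,d_2,d_3:\mathcal X\to(-\infty,+\infty]$ be proper, closed and convex.

**Assumption 1.** There is an orthogonal decomposition $\mathcal X=X\oplus Y$ such that $d_1(x+y)=d_1(x)$ and $d_2(x+y)=d_2(y)$ for all $x\in X$ and $y\in Y$.

**Remark 4.1.** This is the "orthogonal domains" hypothesis of [1], in the form spelled out in the proofs of its Lemmas 5.5 and 5.6. It holds in the motivating case $d_i(w)=f_i^*(A_i^\top w)$, $i=1,2$, with $A_1^\top A_2=0$. "Domain" here refers to the variables on which a function depends. Example 5.1 shows that the theorem would be false for effective domains.

Under Assumption 1, for all $p\in\mathcal X$ and $y\in Y$,
$$\partial d_1(p+y)=\partial d_1(p),\qquad \partial d_2(p)\subseteq Y.\tag{5}$$
The first relation holds because $d_1$ is invariant under translation by $y$. For the second, if $g\in\partial d_2(p)$ and $x\in X$, then $\pm\langle g,x\rangle\le d_2(p\pm x)-d_2(p)=0$.

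### 4.2 Averagedness and convergence

Fix $\gamma>0$ and consider the monotone operator $\mathbb M=\gamma(\partial d_1+\partial d_2)$.

**Lemma 4.2.** *Under Assumption 1, let $r\in\mathcal X$ and $g\in Y$, and put*
$$p=\operatorname{prox}_{\gamma d_1}(r-\gamma g),\qquad v=\operatorname{prox}_{\gamma d_2}(p+\gamma g).$$
*Then $r-v\in\mathbb Mv$.*

*Proof.* By (2),
$$r-\gamma g-p\in\gamma\,\partial d_1(p),\qquad p+\gamma g-v\in\gamma\,\partial d_2(v).$$
By (5), the second inclusion gives $p-v\in Y$, and so $\partial d_1(p)=\partial d_1(v)$. Now add the two inclusions. ∎

Let
$$Z=\{w\in\mathcal X:\ 0\in\partial d_1(w)+\partial d_2(w)+\partial d_3(w)\}.$$
Adding the three subgradient inequalities shows that every point of $Z$ minimizes $d_1+d_2+d_3$.

**Theorem 4.3** ([1, Theorem 5.8]). *Let Assumption 1 hold, and let $\gamma>0$ and $z^0\in\mathcal X$ be arbitrary. Run (1) with any $g^k\in\partial d_2(w^{k+1})$, or more generally with any $g^k\in Y$.*

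*(i) There is a $1/2$-averaged operator $T:\mathcal X\to\mathcal X$, independent of $z^0$ and of the $g^k$, such that $z^{k+1}=Tz^k$.*

*(ii) Its fixed points satisfy $\operatorname{prox}_{\gamma d_3}(\operatorname{Fix}T)=Z$.*

*(iii) If $Z\ne\emptyset$, then $z^k\rightharpoonup z^*\in\operatorname{Fix}T$, and both $w^k$ and $v^k$ converge weakly to $\operatorname{prox}_{\gamma d_3}(z^*)$, which minimizes $d_1+d_2+d_3$.*

*Proof.* (i) For each $r$, the inclusion $r-v\in\mathbb Mv$ has a solution by Lemma 4.2 with $g=0$, and only one by (3). Call it $Sr$. By (2) and (3), the maps
$$Q=2S-I,\qquad R=2\operatorname{prox}_{\gamma d_3}-I$$
are nonexpansive. Lemma 4.2 with $r=Rz^k$ and $g=g^k$ gives $v^{k+1}=SRz^k$. Therefore
$$w^{k+1}=\tfrac12(z^k+Rz^k),\qquad v^{k+1}=\tfrac12(Rz^k+QRz^k),\qquad z^{k+1}=\tfrac12(z^k+QRz^k).\tag{6}$$
So we may take $T=\frac12(I+QR)$.

(ii) By (2), the relation $w=\operatorname{prox}_{\gamma d_3}(z)$ means that $z=w+b$ with $b\in\gamma\,\partial d_3(w)$. In that case $Rz=w-b$, and
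$$Tz=z\iff S(w-b)=w\iff -b\in\mathbb Mw.$$
For a given $w$, a vector $b\in\gamma\,\partial d_3(w)$ with $-b\in\mathbb Mw$ exists exactly when $w\in Z$.

(iii) By (ii), $\operatorname{Fix}QR=\operatorname{Fix}T$ is nonempty. Lemma 3.1 and (6) give $z^k\rightharpoonup z^*\in\operatorname{Fix}T$ and
$$w^{k+1}\rightharpoonup\tfrac12(z^*+Rz^*)=\operatorname{prox}_{\gamma d_3}(z^*)\in Z.$$
Finally, $v^{k+1}-w^{k+1}=z^{k+1}-z^k\to0$. ∎

**Remark 4.4.** The condition $Z\neq\emptyset$ adds nothing to the hypotheses of [1]. By (ii) it is equivalent to the existence of a fixed point of $T$, which is assumed in the convergence result [1, Theorem 4.3] that Theorem 5.8 invokes. As in [1], convergence is weak in general, and hence in norm when $\mathcal X$ is finite-dimensional.

**Remark 4.5.** The residual rate of [1, Theorem 4.3] also follows, by the argument of [8]. The numbers $\|z^{k+1}-z^k\|^2$ are nonincreasing because $T$ is nonexpansive, and by (4) their sum is at most $\|z^0-z^*\|^2$. They are therefore at most $\|z^0-z^*\|^2/(k+1)$, and are $o(1/(k+1))$.

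If $d_2$ has a Lipschitz gradient and $g^k=\nabla d_2(w^{k+1})$, then (2) gives
$$p^{k+1}-v^{k+1}=\gamma\big(\nabla d_2(v^{k+1})-\nabla d_2(w^{k+1})\big)\to0.$$
In that case $p^k$ converges weakly to the same minimizer.

## 5 An Example

**Example 5.1.** Assumption 1 cannot be replaced by the condition that the effective domains $\{d_1<\infty\}$ and $\{d_2<\infty\}$ lie in $X$ and $Y$. Take $\mathcal X=Y=\mathbb R$, $X=\{0\}$ and $\gamma=1$. Let $d_1$ be the indicator function of $\{0\}$, let $d_2(t)=\max(t-1,0)^2$, and let $d_3=0$.

In (1) we then have $w^{k+1}=z^k$ and $p^{k+1}=0$, so the splitting operator is $Tz=\operatorname{prox}_{d_2}(d_2'(z))$. Since $T(1)=0$ and $T(3/2)=1$, it is not even nonexpansive.

## 6 Concluding Remarks

We have proved the averagedness and convergence theorem of [1] for all proper closed convex functions satisfying Assumption 1 and for every positive step size. Beyond inner product identities, the proof uses only the existence and optimality condition of proximal points, and the weak sequential compactness of bounded sets. Orthogonality enters only through (5). The argument makes no claim about large step sizes without Assumption 1, which [1] studies numerically.

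## References

1. A. Anshika, J. Li, D. Ghosh, X. Zhang: A three-operator splitting scheme derived from three-block ADMM. Optim. Eng. (2025), doi:10.1007/s11081-025-10060-7. Statement numbers refer to arXiv:2411.00166.
2. H. H. Bauschke: New demiclosedness principles for (firmly) nonexpansive operators. In: Computational and Analytical Mathematics. Springer (2013). arXiv:1103.0991.
3. H. H. Bauschke, P. L. Combettes: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017).
4. H. H. Bauschke, V. Martín-Márquez, S. M. Moffat, X. Wang: Compositions and convex combinations of asymptotically regular firmly nonexpansive mappings are also asymptotically regular. Fixed Point Theory Appl. (2012). arXiv:1112.4923.
5. H. H. Bauschke, W. M. Moursi: On the Douglas–Rachford algorithm. Math. Program. 164, 263–284 (2017).
6. F. E. Browder: Semicontractive and semiaccretive nonlinear mappings in Banach spaces. Bull. Amer. Math. Soc. 74, 660–665 (1968).
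7. C. Chen, B. He, Y. Ye, X. Yuan: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. 155, 57–79 (2016).
8. D. Davis, W. Yin: Convergence rate analysis of several splitting schemes. In: Splitting Methods in Communication, Imaging, Science, and Engineering. Springer (2016).
9. D. Davis, W. Yin: A three-operator splitting scheme and its optimization applications. Set-Valued Var. Anal. 25, 829–858 (2017).
10. P.-L. Lions, B. Mercier: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. 16, 964–979 (1979).
11. Z. Opial: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Amer. Math. Soc. 73, 591–597 (1967).
12. B. F. Svaiter: On weak convergence of the Douglas–Rachford method. SIAM J. Control Optim. 49, 280–287 (2011).
13. B. F. Svaiter: A simplified proof of weak convergence in Douglas–Rachford method to a solution of the underlying inclusion problem. arXiv:1809.00967 (2018).
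14. Y.-L. Yu: On decomposing the proximal map. In: Advances in Neural Information Processing Systems 26, 91–99 (2013).
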